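# Minimax rates for quality-adjusted survival when the utility function is unspecified

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-adjusted lifetime converts health scores into utilities, and methods for choosing treatment length strategies take this conversion as known. We determine the cost of inference that holds for all monotone utilities at once. We assume bounded inverse probability weights that are known or root-$n$ estimable, a bounded death hazard, utilities bounded away from zero and, for scores with $d\ge2$ components, bounded score densities. For a scalar score, the restricted mean remains root-$n$ estimable. The survival curve does not: its minimax rate is $n^{-1/2}(\log n)^{3/4}$, and it becomes $n^{-1/(d+1)}$ for $d\ge2$.

Our main result is that these are also the rates for merely detecting a benefit. We construct randomized, uncensored trials with two quality-of-life assessments in which treatment raises a quality-adjusted survival probability by this order for some utility. No test can reliably distinguish them from one fixed trial with no effect. For $d=1$, this holds even if treatment is known not to be harmful. For $d\ge2$, the second assessment is responsible: with one assessment and known weights, effects of the smaller order $n^{-2/(d+3)}$ can be detected.

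## 1 Introduction

### 1.1 Motivation

Whether a feeding tube is worth its burden to a patient with amyotrophic lateral sclerosis (ALS) depends on how that patient values time in poor health. A questionnaire orders health states, but it does not say how many weeks in one state are worth a week in another. That exchange rate is the utility function, and patients disagree about it.

Sun, Ertefaie, Duttweiler and Johnson (2024) estimate the survival curve and the restricted mean of quality-adjusted lifetime under treatment length strategies. They give parallel root-$n$ theorems for the two estimands, with a single known utility. In their ALS analysis, this utility is a rescaled average score from a six-domain questionnaire. We ask how far their theorems can be strengthened to cover every utility that respects the ordering of the scores.

### 1.2 Utility Sensitivity and Monotone Classes

Quality adjustment makes censoring informative (Gelber et al., 1989), and Zhao and Tsiatis (1997) corrected for this by weighting. Doubt about the utility is usually handled by threshold analysis (Glasziou et al., 1990), which varies a few utility weights in a restricted mean. Features of the distribution other than the mean also matter for health decisions (Manski and Mullahy, 2026). We know of no minimax theory for the quality-adjusted survival curve over an infinite-dimensional class of utilities.

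The closest mathematical work concerns empirical processes. If a patient's $d$-dimensional score never changes, exceeding a quality-adjusted threshold is a monotone event in $d+1$ variables. Such events do not form a Donsker class (Dudley, 1982). In the plane, their empirical discrepancy under the uniform law has order $n^{-1/2}(\log n)^{3/4}$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Talagrand (1994) explained the exponent by chaining. Ding and Wirth (2023) and Otto et al. (2025) developed the underlying multiscale construction further.

Those results do not limit what a test can achieve, and nonparametric testing is usually easier than estimation (Ingster and Suslina, 2003). The nearest testing problem is detection of an anomalous path in a planar lattice (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). There, any constant signal per site is eventually detectable, and the upper and lower bounds in those papers differ by logarithmic factors.

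### 1.3 Our contribution

Under the assumptions of Section 4.1, we obtain three results.

First, a weighted estimator attains the rate
$$
\rho_n=\begin{cases}n^{-1/2}(\log n)^{3/4},&d=1,\\ n^{-1/(d+1)},&d\ge2,\end{cases}
$$
simultaneously over strategies, thresholds and utilities, provided the weights are known or root-$n$ estimable. The rate is the same for every fixed number of assessments. For $d=1$, the restricted mean retains the rate $n^{-1/2}$. This part adapts known chaining arguments.

Second, and principally, no test of a fully specified null hypothesis can improve on $\rho_n$ once patients are assessed twice. The uniform estimation rate is therefore also the detection boundary, including the exact power of the logarithm. The proof uses the first assessment to carry a treatment benefit and the second to conceal it.

Third, for $d\ge2$ and known weights, detection is polynomially easier with one assessment. For a six-domain instrument, detecting a benefit of size $\varepsilon$ takes at most order $\varepsilon^{-9/2}$ patients if the score stays at its baseline value. It takes order $\varepsilon^{-7}$ in the worst case if the score may change once.

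## 2 Preliminaries

### 2.1 Notation

We use the landmark design of Sun et al. (2024), with visits at $0=l_0<l_1<\dots<l_K<l_{K+1}=\tau$ and $K\ge1$. Let $T>0$ be the death time and $C>0$ the censoring time. While the patient is alive, the score is $V(t)=V_j\in[0,1)^d$ for $t\in[l_j,l_{j+1})$. Write
$$
\tilde T=T\wedge C\wedge\tau,\qquad \Delta=I(C\ge T\wedge\tau),\qquad \bar V=\big(T\wedge\tau,\{V(t):t<T\wedge\tau\}\big).
$$
Covariates $Z_j$, of fixed dimension and with first component 1, are recorded at each visit. Treatment can start at any of $l_1,\dots,l_K$ and is irreversible. We observe $n$ independent patients with common law $P$, and $\mathbb P_n$ is their empirical measure.

Fix $\kappa\in(0,1)$. Let $\mathscr Q$ be the set of Borel functions $q:[0,1)^d\to[\kappa,1]$ that are nondecreasing in each coordinate. The quality-adjusted lifetime under utility $q$ is
$$
U_q=\int_0^{T\wedge\tau}q\{V(t)\}\,dt .
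$$
We consider thresholds $x\in[0,L_U]$, where $\kappa l_1<L_U<\kappa\tau$. A patient alive at $\tau$ has passed every such threshold, so stopping the integral at $\tau$ does not affect our estimands.

### 2.2 Causal Estimands

The strategy indexed by a unit vector $\eta$ starts treatment at the first $l_j$, $j\ge1$, with $\eta^\top Z_j\ge0$. Thus $\eta^+=(1,0,\dots,0)$ treats at $l_1$, and $\eta^-=-\eta^+$ never treats. Let $\bar V^\eta$ and $U_q^\eta$ be the uncensored potential outcomes. Define
$$
S(x;\eta,q)=P(U_q^\eta>x),\qquad R(\eta,q)=\int_0^{L_U}S(x;\eta,q)\,dx .
$$
We also consider the largest benefit that any utility assigns to treatment,
$$
D(x)=\sup_{q\in\mathscr Q}\{S(x;\eta^+,q)-S(x;\eta^-,q)\}.
$$

## 3 Estimation

Let $\Delta^\eta$ indicate that $\Delta=1$ and that the patient followed strategy $\eta$ until $T\wedge\tau$. Let $H$ be the product of the conditional probabilities of the observed treatment decisions and of remaining uncensored until that time. Put $\omega_\eta=\Delta^\eta/H$ and $\hat\omega_\eta=\Delta^\eta/\hat H$, where $\hat H>0$ estimates $H$. With $0/0=0$, our estimators are
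$$
\hat S(x;\eta,q)=\frac{\mathbb P_n\{\hat\omega_\eta I(U_q>x)\}}{\mathbb P_n\hat\omega_\eta},\qquad
\hat R(\eta,q)=\int_0^{L_U}\hat S(x;\eta,q)\,dx .
$$
The error in the weights is $e_n=\mathbb P_n(\Delta|\hat H^{-1}-H^{-1}|)$. It vanishes when $H$ is known. We call the weights root-$n$ estimable if $e_n=O_p(n^{-1/2})$.

**Remark 1 (Why the weights are not stopped).** The weights of Sun et al. stop when a patient has accrued $x$. They therefore depend on $q$, and the resulting estimator need not be consistent uniformly in $q$.

To see this, take $d=1$, $K=2$, $l_j=j$ for $j\le 2$, large $\tau$ and $L_U$, and no censoring. Let the treatment hazard be $1/2$ at both visits, and let $T$ be independent and exponential with $P(T>2)=p$. Let $V_0=1/2+\xi$ and $V_1=V_2=1/2-\xi$, with $\xi$ uniform on $(0,1/4)$. For a strictly increasing affine $q$, everyone alive at time 2 has accrued exactly $x=2q(1/2)$.

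The observed values of $V_0$ are distinct. An arbitrarily small monotone perturbation of $q$ can therefore put those who start treatment at time 2 just below $x$, and all other survivors just above. Under $\eta^-$, the former receive weight zero and the latter are not reweighted to compensate. The estimate tends to $p/(2-p)$, while the estimand is arbitrarily close to $p$.

## 4 Theoretical properties

### 4.1 Coarsening and regularity assumptions

**Assumption 1 (Coarsening).**

a. For every $\eta$ and bounded measurable $f$, $E\{\omega_\eta f(\bar V)\}=Ef(\bar V^\eta)$.

b. $H\ge\alpha>0$ whenever $\Delta=1$.

**Assumption 2 (Regularity).**

a. The counting process of observed deaths has intensity at most $\Lambda I(t\le\tilde T)$ on $[0,\tau]$, with respect to the observed history.

b. If $d\ge2$, each measure $P(V_j\in\cdot\,,\ \tilde T>l_j)$ has a density bounded by $\bar p$.

Assumption 1a is the usual consequence of consistency, sequential randomization and positivity. Assumption 2 allows arbitrary dependence between successive scores, and a scalar score may be discrete.

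We fix $\alpha\le1/(K+1)$, $\Lambda>0$ and $\bar p\ge2^d$, and write $\mathcal P$ for the set of laws satisfying both assumptions. The symbol $\lesssim$ hides factors that depend only on these constants and the design in Section 2. Suprema over $x$, $\eta$ and $q$ range over $[0,L_U]$, unit vectors and $\mathscr Q$. Expectations of suprema are outer expectations.

### 4.2 Simultaneous Estimation over Utilities

**Theorem 1.** *Let $P\in\mathcal P$ and $n\ge2$.*

*(1) There is a random variable $\Xi_n$ with $E\Xi_n\lesssim\rho_n$ such that*
$$
\sup_{x,\eta,q}|\hat S(x;\eta,q)-S(x;\eta,q)|\le2(\Xi_n+e_n).
$$

*(2) If $d=1$, then $\sup_{\eta,q}|\hat R(\eta,q)-R(\eta,q)|=O_p(n^{-1/2}+e_n)$. If also $\hat H=H$, then $n^{1/2}(\hat R-R)$ converges weakly, in the supremum norm over $(\eta,q)$, to a tight mean-zero Gaussian process.*

The number of assessments does not affect the rate. Changing the utility shifts the time at which a patient reaches $x$. The indicator $I(U_q>x)$ changes only if death falls within that shift, and the hazard bound controls the probability of this event.

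### 4.3 A Lower Bound for Detecting a Benefit

**Theorem 2.** *Fix $d\ge1$, $x\in(\kappa l_1,L_U]$ and $\delta\in(0,1)$. There are a constant $c>0$, a law $P_0\in\mathcal P$ and, for all large $n$, a prior $\Pi_n$ on $\mathcal P$ with the following properties.*

*(1) All these laws have the same randomized treatment mechanism, no censoring, and $V_1=\dots=V_K$.*

*(2) Under $P_0$, the law of $\bar V^\eta$ does not depend on $\eta$.*

*(3) For $\Pi_n$-almost every $P$, the law of $\bar V^{\eta^-}$ is the same as under $P_0$, and $D(x)\ge c\rho_n$.*

*(4) The total variation distance between the observed-data laws $P_0^n$ and $\int P^n\,d\Pi_n(P)$ is at most $\delta$.*

*(5) If $d=1$, then for $\Pi_n$-almost every $P$, treatment at $l_1$ leaves the scores unchanged and stochastically increases the death time given the scores. In particular, $\eta^+$ is at least as good as $\eta^-$ for every utility and threshold.*

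In the construction, the utility of the baseline score is raised or lowered at random on many small cells. Treatment postpones deaths that would have occurred just before the resulting threshold time. A second random function, the utility of the follow-up score, moves that time from patient to patient. Two independent alternatives then have almost no overlap, and this makes their mixture undetectable.

**Corollary 1.** *Fix $x\in(\kappa l_1,L_U]$, and suppose $H$ is known. The minimax risk over $\mathcal P$ has exact order $\rho_n$ for estimating each of the following:*

*(1) the function $(\eta,q)\mapsto S(x;\eta,q)$, in supremum norm;*

*(2) the optimal value $q\mapsto\sup_\eta S(x;\eta,q)$, in supremum norm;*

*(3) the number $D(x)$, in absolute error.*

*The minimax separation in $D(x)$ for testing that $\bar V^{\eta^+}$ and $\bar V^{\eta^-}$ have the same law also has order $\rho_n$, for any fixed bound in $(0,1)$ on the sum of the error probabilities.*

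Thus the root-$n$ theorem of Sun et al. for the survival curve cannot be made uniform over utilities by any estimator. Better estimation of the weights cannot help, because the lower bound holds with known weights.

### 4.4 The Role of the Second Assessment

**Theorem 3.** *Let $d\ge2$, let $H$ be known, and consider the laws in $\mathcal P$ under which the score stays equal to $V_0$ until death. Fix strategies $\eta,\eta'$ and $\delta\in(0,1)$. There are a constant $M$ and, for each $n\ge2$, a test with the following properties. It rejects with probability at most $\delta$ whenever $\bar V^\eta$ and $\bar V^{\eta'}$ have the same law. It rejects with probability at least $1-\delta$ whenever*
$$
\sup_{x,q}|S(x;\eta,q)-S(x;\eta',q)|\ge Mn^{-2/(d+3)} .
$$

Since $2/(d+3)>1/(d+1)$ for $d\ge2$, Theorem 2 would be false with one assessment. A second assessment raises the detection boundary to $\rho_n$. By Theorem 1, no fixed number of further assessments raises it again.

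## 5 Discussion

With a known utility, the restricted mean and the survival curve have parallel asymptotic theories. With an unspecified utility they differ. For a scalar score, a sensitivity analysis of the restricted mean can range over all of $\mathscr Q$ at the usual rate. For survival probabilities this is impossible without further assumptions, and the loss is polynomial when the domains of the questionnaire are kept separate.

Our results concern worst-case rates. The alternatives in Theorem 2 vary with $n$, and they do not contradict results for a fixed utility. The constants, especially for $d=1$, are too crude for planning a study. Theorem 1 does not give the rate $\rho_n$ when $e_n$ is of larger order, as it may be with highly adaptive lasso weights. We also leave open the detection boundary for a scalar score assessed only once.

## Appendix

We use three published facts. Here VW denotes van der Vaart and Wellner (1996).

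**(F1)** Nondecreasing $[0,1]$-valued functions on the line are covered by $\exp\{O(1/\epsilon)\}$ brackets of width $\epsilon$ in $L_1$ or $L_2$ of any probability measure (VW, Theorem 2.7.5). For $d\ge2$, coordinatewise nondecreasing $[0,1]$-valued functions on the unit cube are covered by $\exp\{O(\epsilon^{-d})\}$ brackets of width $\epsilon$ in Lebesgue $L_1$ (Gao and Wellner, 2007).

**(F2)** Uniformly in $P$, a VC class of sets has $L_1(P)$ covering numbers polynomial in $1/\epsilon$ and satisfies $E\sup|\mathbb P_n-P|=O(n^{-1/2})$. It is also Donsker (VW, Sections 2.5, 2.6 and 2.14).

**(F3)** A class with a finite $L_2$ bracketing integral is Donsker, as is the product of two uniformly bounded Donsker classes (VW, Sections 2.5 and 2.10).

### A.1 Proof of Theorem 1

Define
$$
\nu(\cdot)=\tau^{-1}E\int_0^{\tilde T}I\{V(t)\in\cdot\}\,dt,
$$
and write $\|\cdot\|_\nu$ for its $L_1$ norm. If $d\ge2$, then $\nu$ has density at most $\bar p$. If $d=1$, add a point mass to make $\nu$ a probability measure.

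#### Step 1: The effect of changing the utility

**Lemma 1.** *For Borel functions $q,q'$ with values in $[\kappa,1]$, and $x,x'\in[0,L_U]$,*
$$
E\big\{\Delta\,|I(U_q>x)-I(U_{q'}>x')|\big\}\le\frac{2\Lambda}{\kappa}\big(\tau\|q-q'\|_\nu+|x-x'|\big).
$$

*Proof.* Let $u_q(t)=\int_0^{t\wedge\tilde T}q\{V(s)\}\,ds$, and let $\mathcal D$ be the set of times at which $I\{u_q(t)>x\}\ne I\{u_{q'}(t)>x'\}$. This set is predictable, because $u_q$ and $u_{q'}$ are continuous and adapted.

If $\Delta=1$ and $T\ge\tau$, both indicators in the lemma equal 1. A disagreement therefore requires an observed death in $\mathcal D$. By Assumption 2a, this has probability at most $\Lambda E|\mathcal D\cap[0,\tilde T]|$, where $|\cdot|$ is length.

On $\mathcal D$ we have
$$
|u_q(t)-x|\le\xi:=\int_0^{\tilde T}|q-q'|\{V(s)\}\,ds+|x-x'|.
$$
Since $u_q$ has slope at least $\kappa$ on $[0,\tilde T]$, the length is at most $2\xi/\kappa$. Taking expectations finishes the proof. ∎

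#### Step 2: Approximation of scalar utilities

The next lemma is a form of the ellipsoid argument of Talagrand (1994). We include a proof.

**Lemma 2.** *If $d=1$, there are finite sets $\mathcal N_k\subset\mathscr Q$, $k\ge0$, with $\log|\mathcal N_k|\lesssim2^k$ and*
$$
\sup_{q\in\mathscr Q}\ \sum_{k\ge0}\Big(2^k\min_{q'\in\mathcal N_k}\|q-q'\|_\nu\Big)^2\lesssim1 .
$$

*Proof.* Let $F^{-1}$ be the quantile function of $\nu$. Let $f_q$ be the distribution function whose quantile function is $u\mapsto u+q\{F^{-1}(u)\}$. Then $f_q$ is 1-Lipschitz on $[0,2]$, and
$$
\|q-q'\|_\nu=\int_0^2|f_q-f_{q'}|\le\sqrt2\,\|f_q-f_{q'}\|_2 .
$$
Fix $f=f_q$, and let $f^{(k)}$ be its projection on the first $2^k$ elements of the cosine basis of $L_2[0,2]$. The cosine coefficients of $f$ satisfy $\sum_j j^2c_j^2\lesssim1$. Hence $t_k=2^k\|f-f^{(k)}\|_2$ satisfies $\sum_k t_k^2\lesssim1$.

Starting from $g_{-1}=0$, let $\epsilon_k$ be the least integer power of two that is at least $\max(4^{-k},\|f^{(k)}-g_{k-1}\|_2)$. The ball of radius $\epsilon_k$ in the $2^k$-dimensional space has a fixed $\epsilon_k/8$-net of size at most $17^{2^k}$. Choose $g_k-g_{k-1}$ in this net so that $\|f^{(k)}-g_k\|_2\le\epsilon_k/8$.

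Then $\epsilon_0\le2$ and $\epsilon_{k+1}\le4^{-k-1}+2(2^{-k}t_k+\epsilon_k/8)$. Thus $y_k=2^k\epsilon_k$ obeys
$$
y_{k+1}\le2^{-k-1}+4t_k+y_k/2,
$$
which gives $\sum_k y_k^2\lesssim1$.

In particular, $\epsilon_k$ takes $O(k+1)$ possible values. As $q$ varies, $g_k$ therefore takes at most $\prod_{i\le k}O(i+1)17^{2^i}=\exp\{O(2^k)\}$ values. For each such value $g$, place in $\mathcal N_k$ a utility $q'$ that minimizes $\|f_{q'}-g\|_2$ to within $4^{-k}$. Since $\|f-g_k\|_2\le2^{-k}(t_k+y_k)$, the triangle inequality proves the lemma. ∎

#### Step 3: Chaining

For $t=(x,\eta,q)$, put $F_t=\omega_\eta I(U_q>x)$, and let $\Xi_n=\sup_t|(\mathbb P_n-P)F_t|$. Assumption 1 gives $PF_t=S(t)$ and $0\le F_t\le1/\alpha$. At $x=0$ we have $F_t=\omega_\eta$. The identity
$$
\hat S-S=\big[\mathbb P_n\{\hat\omega_\eta I(U_q>x)\}-S\big]+\hat S\,(1-\mathbb P_n\hat\omega_\eta)\tag{A.1}
$$
then gives $|\hat S-S|\le2(\Xi_n+e_n)$.

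Choose $J$ with $2^J\le n^{1/(d+1)}<2^{J+1}$. For $k\le J$, take $\mathcal N_k$ from Lemma 2 if $d=1$, and a $2^{-k}$-net for $\|\cdot\|_\nu$ from (F1) otherwise. Cover $\mathscr Q$ by brackets of width $2^{-J}$ as in (F1), each containing a utility. Let $\mathcal N_{J+1}$ consist of their endpoints, truncated to $[\kappa,1]$.

The indicator $\Delta^\eta$ depends on $\eta$ only through the signs of $K$ linear forms. These indicators, and their absolute differences, therefore form VC classes. For $0\le k\le J+1$, let $\mathcal T_k$ be the product of three sets:

- a grid of mesh at most $4^{-k}$ on $[0,L_U]$, containing both endpoints;
- a $4^{-k}$-net of strategies for the distance $P|\Delta^\eta-\Delta^{\eta'}|$;
- the set $\mathcal N_k$.

By (F1), (F2) and Lemma 2, $\log|\mathcal T_k|\lesssim2^{kd}$.

By Lemma 1, each $t\in\mathcal T_{J+1}$ has approximations $t_k\in\mathcal T_k$, $k\le J$, with $P|F_t-F_{t_k}|\le2^{-k}r_k$ and $r_k\lesssim1$. If $d=1$, we can also ensure $\sum_k r_k^2\lesssim1$. This follows from Lemma 2, because each bracket endpoint is within $2^{-J}$ of a utility.

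Fix $z\ge1$. Bernstein's inequality and a union bound give an event of probability at least $1-e^{-z}$ on which $|(\mathbb P_n-P)F_t|\lesssim zn^{-1/2}$ for all $t\in\mathcal T_0$, and
$$
|(\mathbb P_n-P)(F_t-F_{t'})|\lesssim z\left\{\Big(\frac{2^{kd}P|F_t-F_{t'}|}{n}\Big)^{1/2}+\frac{2^{kd}}n\right\}
$$
for all $1\le k\le J+1$ and $(t,t')\in\mathcal T_k\times\mathcal T_{k-1}$. On this event, telescoping gives, for every $t\in\mathcal T_{J+1}$,
$$
|(\mathbb P_n-P)F_t|\lesssim z\Big\{n^{-1/2}+n^{-1/2}\sum_{k\le J}2^{k(d-1)/2}r_k^{1/2}+2^{Jd}/n\Big\}\lesssim z\rho_n .
$$
For $d\ge2$, the last step sums a geometric series. For $d=1$, it uses Hölder's inequality in the form $\sum_{k\le J} r_k^{1/2}\le(J+1)^{3/4}(\sum_k r_k^2)^{1/4}$.

It remains to pass to arbitrary $t$. Replacing $\eta$ by its nearest point $\eta'$ in the finest net changes $(\mathbb P_n-P)F_t$ by at most $\alpha^{-1}(\mathbb P_n+P)|\Delta^\eta-\Delta^{\eta'}|$. By (F2), the expected supremum of this quantity is $\lesssim4^{-J}+n^{-1/2}$.

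After that replacement, $F_t$ lies between two functions indexed by $\mathcal T_{J+1}$. Their means differ by $\lesssim2^{-J}$, by Lemma 1. Integrating the tail bound in $z$ gives $E\Xi_n\lesssim\rho_n$, which proves (1).

#### Step 4: The restricted mean

Let $d=1$. For a bracket $[q^-,q^+]$, the Cauchy–Schwarz inequality gives
$$
E\{\Delta(U_{q^+}-U_{q^-})^2\}\le\tau^2\int(q^+-q^-)^2\,d\nu .
$$
By (F1), the class $\{\Delta\min(U_q,L_U)/H:q\in\mathscr Q\}$ has $L_2$ bracketing entropy $O(1/\epsilon)$. By (F2) and (F3), the classes $\{\omega_\eta\min(U_q,L_U)\}$ and $\{\omega_\eta\}$ are Donsker.

Integrating (A.1) over $x$ gives the stated rate. When $\hat H=H$, with probability tending to one,
$$
\hat R-R=\frac{(\mathbb P_n-P)[\omega_\eta\{\min(U_q,L_U)-R\}]}{\mathbb P_n\omega_\eta}.
$$
The denominator tends to 1 uniformly in $\eta$, so Slutsky's lemma gives the Gaussian limit. ∎

### A.2 Proof of Theorem 2

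We use the second moment method (Ingster and Suslina, 2003). The idea of hiding a signal along an object that is unpredictable at every scale comes from Benjamini et al. (1998) and Arias-Castro et al. (2008). The triangles in Step 3, with slopes of order $(\log n)^{-1/2}$, come from the matching lower bound of Shor (1986); see also Ding and Wirth (2023).

In this section, a prime denotes an independent copy and a dot denotes a derivative. Let $\Omega=[0,1)^d\times[0,1)^d\times[-2,4]$, with Lebesgue inner product $\langle\cdot,\cdot\rangle$.

**Lemma 3.** *For $d\ge1$ and $\delta\in(0,1)$, there is $c>0$ such that, for all large $n$, there is a random triple $(a,b,\Theta)$ with the following properties. The maps $a,b:[0,1)^d\to[0,1]$ are Borel and coordinatewise nondecreasing. The function $\Theta(v,w,y)$ on $\Omega$ is Lipschitz in $y$ and vanishes at $y=-2$ and $y=4$. With $\theta=\partial_y\Theta$:*

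*(i) $|\theta|\le1/6$;*

*(ii) $\iint\Theta\{v,w,a(v)+b(w)\}\,dv\,dw\ge c\rho_n$;*

*(iii) $E\exp(6n\langle\theta,\theta'\rangle)\le1+\delta^2$;*

*(iv) $\Theta\ge0$ if $d=1$.*

Step 1 deduces the theorem from this lemma. Step 2 proves the lemma for $d\ge2$, and Steps 3–5 prove it for $d=1$.

#### Step 1: Construction of the trial

Given the triple, draw $(v,w,y)$ from the density $1/6+\theta$ on $\Omega$. Then $(v,w)$ is uniform, and
$$
P(y<u\mid v,w)=(u+2)/6+\Theta(v,w,u).\tag{A.2}
$$
Consider $n$ such draws, mixed over the triple. Their $\chi^2$ divergence from $n$ uniform draws is $E(1+6\langle\theta,\theta'\rangle)^n-1$. By (iii), this is at most $\delta^2$, so the total variation distance is at most $\delta$.

Since $\kappa l_1<x<\kappa\tau$ and $\kappa<1$, we can fix $\epsilon>0$ so small that
$$
x_0:=x-\kappa l_1e^\epsilon>0,\qquad x-x_0e^{-\epsilon}\le l_1,\qquad l_1+x_0e^{2\epsilon}/\kappa<\tau .
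$$
The decreasing map $t(y)=l_1+x_0e^{-\epsilon y}/\kappa$ then sends $[-2,4]$ into $(l_1,\tau)$.

Turn each draw into a patient by setting
$$
V_0=(\mathbf 1+v)/2,\qquad V_1=\dots=V_K=w/2,\qquad Z_j=(1,0,\dots,0),\qquad C=\infty .
$$
Independently, draw $y^0$ uniformly on $[-2,4]$, toss a coin with success probability $\pi$, and draw the initiation time uniformly from $\{l_1,\dots,l_K,\infty\}$. If the coin fails, the patient dies at $2\tau$ regardless of treatment. Otherwise, death occurs at $t(y)$ if treatment starts at $l_1$, and at $t(y^0)$ if it does not.

Let $\Pi_n$ be the distribution of the resulting law, and let $P_0$ correspond to $\Theta=0$. Assumption 1 holds with $H\ge1/(K+1)$. The score densities are at most $2^d$.

Given the scores, $y$ and $y^0$ have densities at most $1/3$. Also, $|\dot t|$ is bounded below, and survival to $\tau$ has probability $1-\pi$. A small $\pi>0$, independent of $n$, therefore makes the death hazard at most $\Lambda$. All the laws belong to $\mathcal P$, and properties (1) and (2) hold. The data are obtained from $(v,w,y)$ by a randomization that does not depend on the triple, so (4) holds as well.

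Define
$$
q(w/2)=\kappa e^{\epsilon b(w)},\qquad q\{(\mathbf 1+v)/2\}=\{x-x_0e^{-\epsilon a(v)}\}/l_1,
$$
and set $q=\kappa e^\epsilon$ outside these two cubes. The values lie in $[\kappa,\kappa e^\epsilon]$ on the lower cube and in $[\kappa e^\epsilon,1]$ on the upper cube. Hence $q\in\mathscr Q$. For a death at $t(y)$,
$$
U_q-x=x_0\big[e^{\epsilon\{b(w)-y\}}-e^{-\epsilon a(v)}\big],
$$
which is positive exactly when $y<a(v)+b(w)$. By (A.2) and (ii),
$$
S(x;\eta^+,q)-S(x;\eta^-,q)\ge\pi c\rho_n .
$$
The law of $\bar V^{\eta^-}$ does not involve $\Theta$, so (3) follows.

Finally, if $\Theta\ge0$, then $y$ is stochastically smaller than $y^0$ given the scores. Since $t$ is decreasing, (5) follows.

#### Step 2: Lemma 3 for $d\ge2$

Let $J$ be the least integer with $n\le2^{J(d+1)}$. Put
$$
h=2^{-J}/(8d),\qquad h_k=2^{(J-k)/2}h\quad(0\le k\le J).
$$
Let $I_k(w)$ be the dyadic cube of side $2^{-k}$ containing $w$. For a cube $I$ with lower corner $2^{-k}(i_1,\dots,i_d)$, set $r(I)=1+2\sum_j i_j$.

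Attach to the cubes independent variables $\zeta_I$ with a fixed $C^\infty$ density supported in $[-1,1]$. Independently, let $\sigma(v)$ equal an independent fair sign on each cube of side $2^{-J}$. Define
$$
a_0(v)=h\,r\{I_J(v)\},\qquad a=a_0+h\sigma,\qquad b(w)=\sum_{k=0}^Jh_k\big[r\{I_k(w)\}+\zeta_{I_k(w)}\big].
$$
If two coordinatewise ordered points lie in different cubes of one level, then $r$ increases by at least 2 between them. Thus $a$ and every summand of $b$ are nondecreasing. Both $a$ and $b$ are nonnegative and at most $2d\sum_k2^kh_k\le1$.

Fix a $C^\infty$ function $\psi$ supported in $(1/2,3/2)$ with $\psi^{(d)}(1)=1$, and let $\Gamma(u)=\psi^{(d)}(u)-\psi^{(d)}(-u)$. For a small constant $\mu>0$, set
$$
\Theta(v,w,y)=\mu h\,\sigma(v)\,\Gamma\Big(\frac{y-a_0(v)-b(w)}h\Big).
$$
This vanishes at $y=-2$ and $y=4$, and (i) holds for small $\mu$. At $y=a(v)+b(w)$ it equals $\mu h$, which proves (ii).

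For (iii), let $\Psi(t)=\int\dot\Gamma(u)\dot\Gamma(u+t)\,du$. Then
$$
\langle\theta,\theta'\rangle=\mu^2hXY,\qquad X=\int\sigma\sigma',\qquad Y=\int\Psi\Big(\frac{b(w)-b'(w)}h\Big)dw .
$$
The function $\Psi$ is the $d$th derivative of a smooth function with compact support. Integrating by parts $d$ times against the density of $\lambda\zeta_I$ gives
$$
\sup_t|E\Psi(t+\lambda\zeta_I)|\lesssim\lambda^{-d-1}\qquad(\lambda>0).\tag{A.3}
$$

Condition on $b'$, and reveal the $\zeta_I$ one at a time, from coarse levels to fine. Applying (A.3) at level 0 gives $|E(Y\mid b')|\lesssim2^{-J(d+1)/2}$.

Revealing $\zeta_I$ at level $k$ affects the integrand of $Y$ only for $w\in I$. Both before and after, the conditional mean of that integrand has absolute value $\lesssim2^{-(J-k)(d+1)/2}$. For $k<J$, this follows from (A.3) applied to the unrevealed variable at level $k+1$. For $k=J$, it follows from boundedness of $\Psi$.

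The martingale increments thus have deterministic bounds whose squares sum to
$$
\lesssim\sum_{k=0}^J2^{kd}\,2^{-2kd}\,2^{-(J-k)(d+1)}\lesssim2^{-Jd}.
$$
By Azuma's inequality, $E\exp(c_12^{Jd}Y^2)\le2$ for some $c_1>0$ independent of $n$.

The variable $X$ is an average of $2^{Jd}$ independent signs and is independent of $Y$. Since $nh\le2^{Jd}$, for $18\mu^4\le c_1$ we obtain
$$
E\exp(6n\langle\theta,\theta'\rangle)\le E\exp(18\mu^42^{Jd}Y^2)\le2^{18\mu^4/c_1}.
$$
Taking $\mu$ small proves (iii).

#### Step 3: The construction for $d=1$

A benefit at one scale would give only $n^{-1/2}$, so we accumulate benefits over many scales. For $\mu\in(0,1]$, put
$$
B=2^{24},\qquad J=\Big\lfloor\frac{\log n}{4\log B}\Big\rfloor,\qquad s=\frac1{4\sqrt J},\qquad h_k=sB^{-k},\qquad\gamma=\mu\sqrt{s/n},
$$
where $n$ is large enough that $J\ge1$. A *cell of level $k$* is an interval $[iB^{-k},(i+1)B^{-k})\subset[0,1)$. Let $\lambda_I(v)=\operatorname{dist}(v,\mathbb R\setminus I)$ be the triangle over a cell $I$.

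Given coefficients $z_I\in[-1,1]$, start from $f_0(v)=v$. Call a cell of level $k$ *active* if the slope of $f_k$ on it lies in $[1/2,3/2]$, and set
$$
f_{k+1}=f_k+s\sum_{I\text{ active at level }k}z_I\lambda_I .
$$
Each $f_k$ is affine on the cells of level $k$, has slopes in $[1/4,7/4]$, and fixes 0 and 1. The parent of an active cell is active. Moreover,
$$
|f_{k+1}-f_k|\le h_k/2,\qquad|f_J-f_k|\le h_k .\tag{A.4}
$$
The derivatives of the triangles are orthogonal, so $\int(\dot f_k-1)^2\le Js^2=1/16$ for $k\le J$. By Chebyshev's inequality, the active cells at each such level have total length at least $3/4$.

Let $a_k$ be the sequence obtained from independent fair signs $\sigma_I$. Let $b_k$ be the sequence obtained, independently, from independent uniform variables $\zeta_I$ on $[-1,1]$. Put $a=a_J$ and $b=b_J$, and let $G$ be the union of the level-$J$ cells active for $b$. Define $\sigma_k(v)=\sigma_I$ if $v$ lies in the middle half of a level-$k$ cell $I$ active for $a$, and $\sigma_k(v)=0$ otherwise. By (A.4), whenever $k<J$ and $\sigma_k(v)\ne0$,
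$$
\sigma_k(v)\,\frac{a(v)-a_k(v)}{h_k}\in\Big[\frac14-\frac1B,\ \frac12+\frac1B\Big]\subset\Big[\frac18,\frac58\Big].\tag{A.5}
$$

Now let $\Gamma$ be the odd function equal to $u$ on $[0,1]$, to $2-u$ on $[1,2]$, and to zero beyond 2. Let $\Gamma_0$ equal 1 on $[-1,3]$ and decrease linearly to zero at $-2$ and at 4. Define
$$
\Theta(v,w,y)=\gamma\left[\Gamma_0(y)+I(w\in G)\sum_{k=0}^{J-1}\sigma_k(v)\,\Gamma\Big(\frac{y-a_k(v)-b(w)}{h_k}\Big)\right].
$$
The sum vanishes unless $y\in[-1/2,5/2]$.

For (i), the inequality $n\ge B^{4J}$ gives $|\theta|\le\gamma B^J/s\le2J^{1/4}B^{-J}\le1/6$.

For (ii), at $y=a(v)+b(w)$ each nonzero term of the sum is at least $1/8$, by (A.5). The set $\{\sigma_k\ne0\}$ has length at least $3/8$, and $G$ has length at least $3/4$. The integral in (ii) is therefore at least
$$
\gamma J/32=\mu J^{3/4}/(64\sqrt n).
$$

For (iv), write $z=y-a(v)-b(w)$. By (A.5), term $k$ is nonnegative if $|z|\le h_k/8$ and vanishes if $|z|\ge3h_k$. The intervals $(h_k/8,3h_k)$ are disjoint, so at most one term is negative. That term is at least $-1$, and $\Gamma_0=1$ wherever it occurs.

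#### Step 4: Two random utilities are rarely close

Fix $t\in\mathbb R$. Call a level-$k$ cell *close* if it is active for $b$ and contains a point $w$ with
$$
|t+b_k(w)-b_k'(w)|\le8h_k .
$$
Let $N_k(t)$ be the number of close cells, and put $X_k(t)=B^{-k/2}N_k(t)$. We claim that
$$
E\exp\Big\{\lambda\sum_{k<J}X_k(t)^2\Big\}\le\exp(5\lambda B^2)\qquad\text{for }0\le\lambda\le\frac1{4B}.\tag{A.6}
$$

Let $\mathcal F_k$ be generated by all the $\zeta'_I$ and by the $\zeta_I$ of levels below $k$. The parent of a close cell is close, by (A.4) and the inequality $8h_{k+1}+h_k\le8h_k$.

Consider either half of a close cell $I$ of level $k$. On it, $b_{k+1}-b'_{k+1}$ is affine with slope $s(\beta\pm\zeta_I)$, where $\beta$ is $\mathcal F_k$-measurable. The points where $|t+b_{k+1}-b'_{k+1}|\le8h_{k+1}$ form an interval of length at most $16B^{-k-1}/|\beta\pm\zeta_I|$. That half therefore contains at most $2+\min(B,16/|\beta\pm\zeta_I|)$ close children.

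The mean of this bound is largest at $\beta=0$. Hence the conditional mean number of close children of $I$ is at most
$$
2\Big\{2+\int_0^1\min(B,16/u)\,du\Big\}=36+32\log(B/16)\le\sqrt B/4 .
$$

Given $\mathcal F_k$, the count $N_{k+1}$ is a sum of $N_k$ independent variables in $[0,B]$. Let $\xi=N_{k+1}-E(N_{k+1}\mid\mathcal F_k)$. By Hoeffding's lemma, $\xi$ is conditionally sub-Gaussian with variance proxy $\varsigma^2=N_kB^2/4$. Consequently,
$$
E(e^{u\xi^2}\mid\mathcal F_k)\le(1-2u\varsigma^2)^{-1/2}\le e^{2u\varsigma^2}\qquad\text{if }0\le2u\varsigma^2\le1/2 .
$$
The bound on the conditional mean gives $X_{k+1}^2\le X_k^2/8+2B^{-k-1}\xi^2$. Take $u=4\lambda B^{-k-1}$, which is permitted because $N_k\le B^k$. Then
$$
E(e^{2\lambda X_{k+1}^2}\mid\mathcal F_k)\le\exp(\lambda X_k^2/4+2\lambda B^{1-k/2}X_k)\le\exp(\lambda X_k^2+2\lambda B^{2-k}).
$$

Thus $\Phi_j=E\exp(\lambda\sum_{k<j}X_k^2+2\lambda X_j^2)$ satisfies $\Phi_0\le e^{2\lambda}$ and $\Phi_{j+1}\le\exp(2\lambda B^{2-j})\Phi_j$. Iteration proves (A.6).

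#### Step 5: The second moment for $d=1$

The support of $\dot\Gamma_0$ is disjoint from that of the sum in $\Theta$. Hence
$$
n\langle\theta,\theta'\rangle=\mu^2(2s+W),\qquad W=\sum_{k,m<J}\int_0^1\sigma_k(v)\sigma_m'(v)c_{km}(v)\,dv,
$$
where
$$
c_{km}(v)=\frac{s}{h_kh_m}\int_{G\cap G'}\!\int\dot\Gamma\Big(\frac{y-a_k(v)-b(w)}{h_k}\Big)\dot\Gamma\Big(\frac{y-a'_m(v)-b'(w)}{h_m}\Big)dy\,dw .
$$
Let $j=\min(k,m)$ and $t_v=a(v)-a'(v)$. The inner integral has absolute value at most $4\min(h_k,h_m)$, and it vanishes unless
$$
|a_k(v)+b(w)-a_m'(v)-b'(w)|\le4h_j .
$$
In that case, (A.4) gives $|t_v+b_j(w)-b_j'(w)|\le8h_j$. If also $w\in G$, then $w$ lies in a close cell of level $j$ for $t=t_v$. Therefore
$$
|c_{km}(v)|\le4N_{\min(k,m)}(t_v).\tag{A.7}
$$

Condition on all the $\zeta_I$ and $\zeta'_I$. Reveal the signs level by level, taking those of $a$ before those of $a'$ within each level. Assign each product of signs in $W$ to the sign revealed later. The function $c_{km}$ and the relevant activity indicators depend only on signs of $a$ below level $k$ and of $a'$ below level $m$. We can therefore write
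$$
W=\sum_I(\sigma_Ie_I+\sigma_I'\tilde e_I),
$$
where each coefficient is determined before its sign is revealed.

By (A.7), for a cell $I$ of level $m$, both $|e_I|$ and $|\tilde e_I|$ are at most $4\int_I\sum_{k\le m}N_k(t_v)\,dv$. This bound holds pathwise. The Cauchy–Schwarz inequality and Young's convolution inequality give
$$
Q:=\sum_I(e_I^2+\tilde e_I^2)\le32\int_0^1\sum_{m<J}\Big\{\sum_{k\le m}B^{-(m-k)/2}X_k(t_v)\Big\}^2dv\le64\int_0^1\sum_{k<J}X_k(t_v)^2\,dv .
$$

For every real $u$, the exponential supermartingale for fair signs gives $E\exp(2uW-2u^2Q)\le1$. By the Cauchy–Schwarz inequality, $Ee^{uW}\le(Ee^{2u^2Q})^{1/2}$.

Take $u=6\mu^2$ and $\lambda=128u^2$, with $\mu$ small enough that $\lambda\le1/(4B)$. For each $v$, the shift $t_v$ is independent of all the $\zeta_I$ and $\zeta'_I$. Jensen's inequality in $v$ and (A.6) therefore yield
$$
Ee^{2u^2Q}\le\int_0^1E\exp\Big\{\lambda\sum_{k<J}X_k(t_v)^2\Big\}dv\le e^{5\lambda B^2}.
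$$
It follows that
$$
E\exp(6n\langle\theta,\theta'\rangle)\le\exp(3\mu^2+11520B^2\mu^4).
$$
The right side does not depend on $n$ and tends to 1 as $\mu\to0$. This proves (iii), and completes the proofs of Lemma 3 and Theorem 2. ∎

### A.3 Proof of Corollary 1

The upper bounds follow by substituting $\hat S$ for $S$ and applying Theorem 1 with $e_n=0$. For testing, reject when the plug-in estimate of $D(x)$ exceeds a large multiple of $\rho_n$, and apply Markov's inequality.

By Theorem 2(2)–(3), each of the three estimands is at distance at least $c\rho_n$ from its value at $P_0$, for $\Pi_n$-almost every $P$. By Theorem 2(4), any test of $P_0^n$ against the mixture has error probabilities summing to at least $1-\delta$. This proves the lower bound for testing.

Given an estimator, consider the test that rejects when the estimate is at least $c\rho_n/2$ from the value at $P_0$. The same bound shows that the estimator's maximum risk is at least $(1-\delta)c\rho_n/4$. ∎

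### A.4 Proof of Theorem 3

We combine quadratic tests on dyadic grids. This is a standard device; see Ingster and Suslina (2003) and Do Ba et al. (2011).

For a patient with $\Delta=1$, let $T^*=T/(2\tau)$ if $T<\tau$. Otherwise, draw $T^*$ independently and uniformly on $[1/2,1)$. Put $Y=(V_0,T^*)\in[0,1)^{d+1}$. By Assumption 2, the measure $P(Y\in\cdot\,,\ \Delta=1)$ has a bounded density. So does the signed measure
$$
m(\cdot)=E\{(\omega_\eta-\omega_{\eta'})I(Y\in\cdot)\},
$$
which vanishes under the null hypothesis. The contrast $S(x;\eta,q)-S(x;\eta',q)$ equals $m(\mathcal E)$, where
$$
\mathcal E=\{(v,t):2\tau t\,q(v)>x\}.
$$
This set is closed under increasing any coordinate.

Let $m_k$ be the vector of masses that $m$ assigns to the dyadic cubes of side $2^{-k}$. Arrange these cubes in at most $(d+1)2^{kd}$ chains parallel to $(1,\dots,1)$. At most one cube in each chain meets both $\mathcal E$ and its complement. Thus $\mathcal E$ contains $\lesssim2^{kd}$ maximal dyadic cubes of level $k$. Those of levels at most $J$ cover it up to volume $\lesssim2^{-J}$. By the Cauchy–Schwarz inequality,
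$$
|m(\mathcal E)|\lesssim\sum_{k=0}^J2^{kd/2}\|m_k\|_2+2^{-J}.\tag{A.8}
$$
Choose $J$ with $2^J\le n^{2/(d+3)}<2^{J+1}$.

Let $\xi_{ik}$ be patient $i$'s vector of level-$k$ cube indicators, multiplied by $\omega_\eta-\omega_{\eta'}$. Its mean is $m_k$. Its second moment matrix $\Sigma_k$ is diagonal, with entries $\lesssim2^{-k(d+1)}$. The statistic
$$
\hat M_k=\binom n2^{-1}\sum_{i<j}\xi_{ik}^\top\xi_{jk}
$$
has mean $\|m_k\|_2^2$. With $s_k=n^{-1}2^{-k(d+1)/2}$, the variance formula for U-statistics gives
$$
\operatorname{var}(\hat M_k)\lesssim\frac{m_k^\top\Sigma_km_k}n+\frac{\operatorname{tr}(\Sigma_k^2)}{n^2}\lesssim s_k\|m_k\|_2^2+s_k^2 .
$$

Reject if $\hat M_k>A(J-k+1)s_k$ for some $k\le J$, where $A\ge1$ is a constant. By Chebyshev's inequality, the rejection probability under the null is $\lesssim A^{-2}\sum_{j\ge1}j^{-2}$. If $\|m_k\|_2^2\ge2A(J-k+1)s_k$ for some $k\le J$, the acceptance probability is $\lesssim A^{-1}$. Choose $A$ so that both probabilities are at most $\delta$.

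If there is no such $k$, then (A.8) and $d\ge2$ give, for every $x$ and $q$,
$$
|m(\mathcal E)|\lesssim\sqrt{A/n}\sum_{k=0}^J(J-k+1)^{1/2}2^{k(d-1)/4}+2^{-J}\lesssim\sqrt A\,n^{-2/(d+3)} .
$$
The separation assumed in the theorem rules this out when $M$ is a sufficiently large multiple of $\sqrt A$. ∎
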